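\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,booktabs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\defeq}{\mathrel{\overset{\mathrm{def}}{=}}}
\newcommand{\Rc}{R^{\mathrm{cyc}}}
\newcommand{\Ex}{\mathbb{E}}

\title{On the Cyclic Assumption for Unequally Likely Cow Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A cow searches $w$ paths for a goal at an unknown distance. If the paths are equally likely to
contain the goal, it is optimal to visit them in cyclic order; the proof by Ma and Yin rests on
interchanging path labels. We ask how unequal the probabilities can be before this conclusion fails.
We determine the best competitive ratio of a randomized cyclic algorithm, which turns out to be the
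same for all cyclic orders. When the probability is spread over many paths, we give a sharp
criterion for this ratio to be optimal among all algorithms. In particular, for large $w$, a cyclic
algorithm is exactly optimal whenever no path is more than $46.82$ times as likely as another, and
this becomes false with $46.83$.
\end{abstract}

\section{Introduction}
A cow stands at the common origin of $w\ge2$ infinite paths. A goal lies on one of them, at distance
$h\ge1$, and is seen only on arrival. The cow is charged the distance it walks divided by $h$.
The best deterministic guarantee is classical~\cite{Gal,BCR}. Kao, Reif and Tate~\cite{KRT} obtained
the expected ratio
\begin{equation}\label{krt}
1+2\min_{r>1}\frac{r^w-1}{w(r-1)\ln r}
\end{equation}
with a randomized algorithm that visits the paths cyclically, and Kao, Ma, Sipser and
Yin~\cite{KMSY} gave a matching lower bound. That bound uses a reduction to cyclic algorithms, whose
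proof was recently published by Ma and Yin~\cite{MY}.

Both exchange arguments in~\cite{MY} swap the labels of two paths for the rest of the search, and
so need the paths to be equally likely. This note asks whether the conclusion depends on that
symmetry. Suppose the goal is known to be on path $i$ with probability $p_i>0$, while its distance
is still chosen by an adversary. For which $p=(p_1,\dots,p_w)$ may one assume a cyclic order?

Let $R(p)$ be the best randomized competitive ratio, and $\Rc(p)$ the best ratio of a cyclic
algorithm. We first show that
\begin{equation}\label{C}
\Rc(p)=1+2C,\qquad
C\defeq\min_{y_1,\dots,y_w>0}\ \frac{e^{y_1+\dots+y_w}-1}{y_1+\dots+y_w}\sum_{i=1}^w\frac{p_i}{e^{y_i}-1},
\end{equation}
and that every cyclic order attains this value. To compare it with $R(p)$, define the
\emph{imbalance}
\begin{equation}\label{Delta}
\Delta(p)\defeq\max_S\frac{M(S^c)}{M(S)},\qquad
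M(S)\defeq\frac{\sum_{i\in S}p_i}{\sum_{i\in S}\sqrt{p_i}},
\end{equation}
where $S$ ranges over the nonempty proper sets of paths. Let $x_0=1.593624\ldots$ be the positive
root of $x=2(1-e^{-x})$, and let
\[
\lambda\defeq\frac{3x_0-2}{2-x_0}=6.8431\ldots,\qquad \lambda^2=46.828\ldots.
\]
Our main result is that, as the \emph{effective number of paths}
$n(p)\defeq\sum_i\sqrt{p_i/\max_jp_j}$ grows, $\lambda$ is a sharp threshold for the imbalance.
Below it $R(p)=\Rc(p)$, with no error term. Above it $R(p)<\Rc(p)$, and the algorithms that we
construct to show this visit the \emph{less} likely paths more often. We also show that cyclic
algorithms tolerate a fixed amount of bias for all $w$ at once, and that they fail for some $p$
whenever $w\ge3$. For uniform $p$, the argument proves the lower bound~\eqref{krt} without any
reduction to cyclic algorithms.

Prior information in this problem has been studied in several forms. Kella~\cite{Kella} treated
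known goal distributions of bounded support, Kao and Littman~\cite{KL} gave a linear program for a
given set of goal distributions, and Jaillet and Stafford~\cite{JS} studied the value of advance
information, including probabilistic information, to a deterministic searcher. The closest work
concerns a prediction of the correct path. Angelopoulos~\cite{A} bounds the resulting deterministic
trade-off on $w$ paths, using a biased cyclic algorithm for the upper bound. Angelopoulos,
Lidbetter and Panagiotou~\cite{ALP} determine the randomized trade-off for $w=2$, where there is no
order to choose. For $w\ge3$ we know of no earlier determination of $R(p)$ at a non-uniform $p$.

\section{Preliminaries}
We keep the terminology of~\cite{MY} where possible. Appendix~\ref{section-notation} collects the
notation.

\subsection{Algorithms and competitive ratio}
A deterministic algorithm is a sequence $X=((P_t,\ell_t))_{t\ge1}$, in which \emph{step} $t$ sweeps
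path $P_t$ out to distance $\ell_t>0$ and comes back. Let $t^+$ be the next step on the same path.
An algorithm that leaves part of a path unsearched has infinite ratio, and a step that covers no
new ground can be deleted. We therefore require that every path be swept without bound and that
\begin{equation}\label{feasible}
\ell_{t^+}>\ell_t\qquad\text{for all }t.
\end{equation}
The algorithm is \emph{cyclic} if $t^+=t+w$ for all $t$. (Without~\eqref{feasible}, any algorithm
could be made cyclic by inserting negligible steps.) A randomized algorithm is a distribution over
deterministic ones, and is cyclic if they are.

Write $T_t\defeq\sum_{j<t}\ell_j$ and $W_t\defeq T_{t^+}-T_t$. If a goal at distance $h$ on path $i$
is found in step $k$, put $T(i,h)\defeq T_k$, so that the cow walks $h+2T(i,h)$. The competitive ratio
of a randomized algorithm is
\begin{equation}\label{ratio}
\sum_ip_i\sup_{h\ge1}\frac{h+2\,\Ex\, T(i,h)}{h}.
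\end{equation}
Its infimum over all algorithms is $R(p)$, and over cyclic algorithms is $\Rc(p)$.

\subsection{Durations and spans}
We measure time on a logarithmic scale. Fix $X$ and a large horizon $L$, let $N$ be the last step
with $T_N<e^L$, and put $a_t\defeq\min(\ln T_t,L)$ for $t\ge2$. For $2\le t\le N$, the
\emph{duration} and the \emph{span} of step $t$ are
\[
y_t\defeq a_{t+1}-a_t,\qquad z_t\defeq a_{t^+}-a_t .
\]
The durations sum to $L+O(1)$, and so do the spans of the steps on any one path. In estimates for
$L\to\infty$, implied constants may depend on everything except $L$. Define
\[
J_L(X)\defeq\sum_{t=2}^Np_{P_t}\frac{e^{z_t}-1}{e^{y_t}-1}.
\]
The next two lemmas use the standard devices of a scale-invariant goal distribution and a random
scaling factor~\cite{Gal,KRT,Schuierer}.

\begin{lemma}[lower bounds]\label{lower}
If $\liminf_{L\to\infty}J_L(X)/L\ge b$ for every $X$ in some class, then every distribution over that
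class has competitive ratio at least $1+2b$.
\end{lemma}
\begin{proof}
Let $\overline W_t\defeq e^{a_{t^+}}-e^{a_t}\le W_t$. The fraction in $J_L$ equals
$\overline W_t/\ell_t$ for $t<N$, and equals $1$ for $t=N$. By~\eqref{feasible}, $T(i,h)$ is at least the
sum of $W_t$ over the steps on path $i$ with $\ell_t<h$. Hence
\[
\sum_ip_i\int_1^{e^L}\frac{T(i,h)}{h}\,\frac{dh}{h}
\ge\sum_{t=2}^{N-1}p_{P_t}\overline W_t\Bigl(\frac1{\max(1,\ell_t)}-e^{-L}\Bigr)\ge J_L(X)-O(1),
\]
because only finitely many lengths are below $1$ and the $\overline W_t$ of one path sum to at most
$e^L$. The ratio~\eqref{ratio} is at least $1$ plus $2/L$ times the expectation of the left side.
Now apply Fatou's lemma.
\end{proof}

\subsection{Patterns}
A \emph{pattern} is a finite list $(P_1,y_1),\dots,(P_k,y_k)$ of paths and positive durations in
which every path occurs. Extend it periodically to all integers $t$, and give step $t$ the span
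$z_t\defeq\sum_{t\le j<t^+}y_j$. With $Y\defeq y_1+\dots+y_k$, the \emph{rate} of the pattern is
\[
\frac1Y\sum_{t=1}^kp_{P_t}\frac{e^{z_t}-1}{e^{y_t}-1}.
\]
In one period, the spans on each path sum to $Y$.

\begin{lemma}[upper bounds]\label{upper}
A pattern of rate $b$ yields a randomized algorithm of competitive ratio at most $1+2b$. If $k=w$,
this algorithm is cyclic and follows the order of the pattern.
\end{lemma}
\begin{proof}
For all integers $t$, define $T_t$ by $T_1=1$ and $T_{t+1}=e^{y_t}T_t$, and put $\ell_t=T_{t+1}-T_t$ and
$W_t=T_{t^+}-T_t$. Choose $\xi$ uniformly in $[0,Y)$. The algorithm makes the sweeps
$(P_t,e^\xi\ell_t)$, starting from an index before which all $e^Y\ell_t$ are below $1$, and omitting
sweeps that cover no new ground. If $k=w$, none is omitted.

Suppose the goal $(i,h)$ is found in step $s$. All steps $t<s$ on path $i$ have $e^\xi\ell_t<h$, and
their $W_t$ sum to $T_s$. Shifting $t$ by $k$ multiplies $\ell_t$ and $W_t$ by $e^Y$, so
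\[
\Ex\, T(i,h)\le\Ex\sum_{\substack{t\in\mathbb Z\\P_t=i}}e^\xi W_t\mathbf 1[e^\xi\ell_t<h]
=\frac1Y\sum_{\substack{1\le t\le k\\P_t=i}}W_t\int_{-\infty}^{\ln(h/\ell_t)}e^\xi\,d\xi
=\frac hY\sum_{\substack{1\le t\le k\\P_t=i}}\frac{e^{z_t}-1}{e^{y_t}-1}.\qedhere
\]
\end{proof}

\section{Proposition 1: all cyclic orders are equally good}
The function minimised in~\eqref{C} is at least $p_i/(e^{y_i}-1)$ for each $i$. Writing
$Y=\sum_iy_i$, it is also at least $(\min_ip_i)e^{Y/2}/Y$, since some $y_i$ is at most $Y/2$. So the
minimum exists.

\begin{proposition}[the cyclic optimum]\label{cyclic}
For every $p$ we have $\Rc(p)=1+2C$, and every cyclic order attains this ratio.
\end{proposition}
\begin{proof}
In a pattern of $w$ steps every span equals $Y$, whatever the order. Lemma~\ref{upper} therefore
gives the upper bound. For the lower bound let $X$ be cyclic. By Lemma~\ref{lower}, it suffices to
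prove $J_L\ge CL-O(\ln L)$ for those large $L$ with $J_L\le CL$.

For such $L$ we have $N=O(L)$, since every fraction in $J_L$ is at least $1$. Every fraction is also
$O(L)$, which gives
\[
\ell_{t+1}\le O(L)\,\ell_t\quad(2\le t\le N-2),\qquad e^L-T_{N-1}\le O(L)\,\ell_{N-1}.
\]
So the longest of the steps before $N$ has length at least $e^L/O(L)$. By~\eqref{feasible} it is one
of the steps $N-w,\dots,N-1$. It follows that
\begin{equation}\label{late}
\ln\ell_s\ge L-O(\ln L)\qquad(N-3w\le s\le N-w).
\end{equation}

Let $k$ be the largest integer with $(k+2)w\le N$. For $2\le j\le2w$, let $g_j$ be the geometric mean
of $\ell_j,\ell_{j+w},\dots,\ell_{j+(k-1)w}$. By~\eqref{late}, there is $Y>0$ with $kY=L-O(\ln L)$ and
\[
g_{j+w}/g_j=(\ell_{j+kw}/\ell_j)^{1/k}\ge e^Y\qquad(2\le j\le w).
\]
Let $(\tilde\ell_j)_{j\in\mathbb Z}$ agree with $g_j$ for $2\le j\le w+1$ and satisfy
$\tilde\ell_{j+w}=e^Y\tilde\ell_j$. By the inequality of arithmetic and geometric means,
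\[
J_L\ge\sum_{t=2}^{kw+1}p_{P_t}\sum_{j=t}^{t+w-1}\frac{\ell_j}{\ell_t}
\ge k\sum_{t=2}^{w+1}p_{P_t}\sum_{j=t}^{t+w-1}\frac{g_j}{g_t}
\ge k\sum_{t=2}^{w+1}p_{P_t}\sum_{j=t}^{t+w-1}\frac{\tilde\ell_j}{\tilde\ell_t}.
\]
The sums $\tilde T_t=\sum_{j<t}\tilde\ell_j$ satisfy $\tilde T_{t+w}=e^Y\tilde T_t$. With
$\tilde y_t=\ln(\tilde T_{t+1}/\tilde T_t)$, the last inner sum is $(e^Y-1)/(e^{\tilde y_t}-1)$, and
$\tilde y_2+\dots+\tilde y_{w+1}=Y$. Hence $J_L\ge kYC=CL-O(\ln L)$.
\end{proof}

From now on, fix a minimiser $(m_1,\dots,m_w)$ in~\eqref{C}, and write
\[
x\defeq\sum_im_i,\quad m^*\defeq\max_im_i,\quad u_i\defeq1-e^{-m_i},\quad U\defeq\sum_iu_i,\quad
q(v)\defeq\frac v{1-e^{-v}}.
\]
The function $q$ is smooth, increasing and convex, with $q(0)=1$, $q'(0)=1/2$, $q(x_0)=2$, and
$v\le q(v)\le1+v$ for $v\ge0$. Setting the partial derivatives in~\eqref{C} to zero shows that, for
some $K>0$,
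\begin{equation}\label{foc}
p_i(e^x-1)=K(e^{m_i}-1)u_i=4K\sinh^2\frac{m_i}2,\qquad q(x)=1+\frac xU,\qquad C=\frac{KU}x.
\end{equation}
Since $x/U$ is a weighted mean of the $q(m_i)$, we have $2<q(x)\le2+m^*$. Since $(\sinh v)/v$ is
increasing, we have $m_i/m^*\ge\sqrt{p_i/\max_jp_j}$, and so $n(p)m^*\le x\le2+m^*$. Therefore
\begin{equation}\label{small}
x_0<x\le x_0+2m^*,\qquad m^*\le\frac2{n(p)-1}.
\end{equation}

\section{Proposition 2: the cost of leaving the cyclic timetable}
We compare an arbitrary algorithm with the best cyclic one by attaching Lagrange multipliers to the
sums of the durations and of the spans. The square-root bound for broadcast schedules~\cite{AW}
comes from a relaxation of the same kind. Put $\mu_i\defeq u_i/(1-e^{-x})$. The \emph{excess} of a step
on path $i$ with span $z$ and duration $y$ is
\[
E(i,z,y)\defeq\frac{p_i}K\cdot\frac{e^z-1}{e^y-1}+y-\mu_iz,
\]
and we write $E_t\defeq E(P_t,z_t,y_t)$. By~\eqref{foc}, $\sum_i\mu_i-1=C/K$. Consequently
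\begin{equation}\label{excess}
J_L(X)=CL+K\sum_{t=2}^NE_t+O(1),\qquad \text{rate of a pattern}=C+\frac KY\sum_{t=1}^kE_t.
\end{equation}
A step of the best cyclic pattern has excess
\begin{equation}\label{nu}
\nu_i\defeq E(i,x,m_i)=m_i-\frac{xu_i}U,\qquad\text{and}\qquad\sum_i\nu_i=0.
\end{equation}
This is negative for the less likely paths. An algorithm might therefore gain by visiting them more
often, and we need to know what it loses by disturbing the timetable.

By~\eqref{foc}, $E(i,z,m_i\eta)=m_i\psi_{m_i,x}(z,\eta)$, where
\[
\psi_{m,x}(z,\eta)\defeq\eta+\frac1{q(m)}
\Bigl(\frac{e^z-1}{e^x-1}\cdot\frac{e^m-1}{e^{m\eta}-1}-\frac z{1-e^{-x}}\Bigr).
\]
Regard $m\ge0$ and $x>0$ here as free parameters. The function is smooth in all four variables, with
$(e^m-1)/(e^{m\eta}-1)$ read as $1/\eta$ at $m=0$. For all $(m,x)$, both $\partial_z\psi$ and
$\partial_\eta\psi$ vanish at $(z,\eta)=(x,1)$, and
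\begin{equation}\label{centre}
\psi_{m,x}(x,1)=\frac{1+q(m)-q(x)}{q(m)}.
\end{equation}
Call $(\bar m,\bar x)$ \emph{balanced} if $\bar m\ge0$ and $q(\bar x)=1+q(\bar m)$. The pair $(m_1,x)$ is
balanced when $p$ is uniform. So is $(0,x_0)$, which by~\eqref{small} is the limit of all the pairs
$(m_i,x)$ as $n(p)\to\infty$. Using $1-e^{-x_0}=x_0/2$, the quadratic Taylor polynomial of
$\psi_{0,x_0}(x_0+d,1+\zeta)$ is
\begin{equation}\label{Q}
\frac{d^2}{x_0}-\frac{2d\zeta}{x_0}+\zeta^2=\Bigl(\zeta-\frac d{x_0}\Bigr)^2+\kappa_0d^2,\qquad
\kappa_0\defeq\frac{x_0-1}{x_0^2}.
\end{equation}

\begin{proposition}[one step]\label{onestep}
Let $(\bar m,\bar x)$ be balanced. Then $\psi_{\bar m,\bar x}\ge0$, and the quadratic Taylor polynomial
$Q(d,\zeta)$ of $\psi_{\bar m,\bar x}(\bar x+d,1+\zeta)$ is positive definite. Let
$0<\kappa<\min_\zeta Q(1,\zeta)$. For every sufficiently small $\delta>0$ there is $c>0$ such that, for
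all $(m,x)$ close enough to $(\bar m,\bar x)$,
\begin{align}
\psi_{m,x}(z,\eta)&\ge\psi_{m,x}(x,1)+\kappa(z-x)^2&&\text{if }|z-x|\le\delta\text{ and }|\eta-1|\le\delta,\label{near}\\
\psi_{m,x}(z,\eta)&\ge c(z+\eta)&&\text{for all other }z,\eta>0.\label{far}
\end{align}
\end{proposition}

The proof is calculus, and is given in Appendix~\ref{section-calculus}. For uniform $p$ the
proposition says that no step has negative excess, so~\eqref{excess} and Lemma~\ref{lower} already
give the lower bound~\eqref{krt}.

\section{Proposition 3: a condition on subsets that makes cyclic search optimal}
If path $j$ is visited more often than path $i$, it must sometimes be visited twice between
consecutive visits to $i$. We think of this as one path overtaking the other. The next lemma
charges for all overtakings at once. It is a weighted form of the identity of Durbin and
Stuart~\cite{DS} that writes Spearman's rank statistic as a sum over inversions.

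\begin{lemma}[rods]\label{rods}
Finitely many rods of lengths $r_t$ lie on a line without overlapping. Rod $t$ is translated by $d_t$,
after which the rods again do not overlap. Write $t\to s$ if rod $t$ starts to the left of rod $s$ and
ends to its right. Then
\[
\sum_tr_td_t^2\ge\sum_{t\to s}r_tr_s(r_t+r_s).
\]
\end{lemma}
\begin{proof}
In each of the two arrangements, push the rods together so that they fill $[0,\sum_t r_t]$ in the same
order. Between the two packed arrangements, rod $t$ moves by
\[
D_t=\sum_{s:\,t\to s}r_s-\sum_{s:\,s\to t}r_s.
\]
Thus $\sum_tr_tD_tv_t=\sum_{t\to s}r_tr_s(v_t-v_s)$ for any numbers $v_t$. If $t\to s$, then $d_t-d_s$ is
the sum of the distances between the centres of the two rods before and after the translation.
Packing cannot increase either distance, and each remains at least $(r_t+r_s)/2$. So
$d_t-d_s\ge D_t-D_s\ge r_t+r_s$. Taking $v=d$ and $v=D$ gives
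\[
\sum_tr_tD_td_t\ge\sum_tr_tD_t^2\ge\sum_{t\to s}r_tr_s(r_t+r_s).
\]
Finally, use $d_t^2\ge2D_td_t-D_t^2$.
\end{proof}

For a set $S$ of paths, define
\[
\nu(S)\defeq\sum_{j\in S}\nu_j,\qquad \omega_{ij}\defeq m_im_j(m_i+m_j),\qquad
\omega(S)\defeq\sum_{i\notin S,\ j\in S}\omega_{ij}.
\]

\begin{proposition}[subset condition]\label{subset}
For every balanced pair $(\bar m,\bar x)$ there are $\tau>0$ and a neighbourhood $\mathcal N$ of the pair
with the following property. For any $w$ and $p$, if all $(m_i,x)$ lie in $\mathcal N$ and
\begin{equation}\label{cut}
\nu(S)+\tau\,\omega(S)\ge0\qquad\text{for every nonempty proper set }S,
\end{equation}
then $R(p)=\Rc(p)$. For the pair $(0,x_0)$, any $\tau\in(0,\kappa_0)$ may be chosen.
\end{proposition}
\begin{proof}
Take $\kappa$, $\delta\le1/2$, $c$ and a neighbourhood $\mathcal N$ of radius at most $1$ from
Proposition~\ref{onestep}. For the pair $(0,x_0)$ and a given $\tau<\kappa_0$, choose them so that
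$\tau\le\kappa(1-\delta)^2$. We will shrink $\mathcal N$ below, independently of $w$ and $p$.
By~\eqref{excess}, Lemma~\ref{lower} and Proposition~\ref{cyclic}, it suffices to show that
$\sum_{t=2}^NE_t\ge-O(1)$ for every algorithm $X$.

Write $m(t)$ for $m_{P_t}$. Call step $t$ \emph{regular} if $|z_t-x|\le\delta$ and $|y_t/m(t)-1|\le\delta$.
By~\eqref{small}, a regular step has $1\le z_t\le\bar x+2$. Call $t$ \emph{good} if $t^+<N$ and both $t$
and $t^+$ are regular. Call the other steps in $\{2,\dots,N\}$ \emph{bad}.

\medskip
\noindent\textbf{Part 1: bad steps.}
An irregular step has $E_t\ge c\,m(t)z_t+c\,y_t$, by~\eqref{far}. The regular steps with $t^+\ge N$
number at most $w+1$, and we absorb them in the $O(1)$ term. Every other regular bad step $t$ has an
irregular successor $t^+<N$. By~\eqref{feasible},
\[
e^{y_{t^+}}-1=\frac{\ell_{t^+}}{T_{t^+}}>\frac{\ell_t}{T_{t^+}}=e^{-z_t}(e^{y_t}-1).
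\]
Concavity of the logarithm gives $y_{t^+}\ge e^{-z_t}y_t\ge c_1m(t)z_t$, where
$c_1=e^{-\bar x-2}/(2\bar x+4)$. Put $c_2=cc_1/2$. By~\eqref{centre} and~\eqref{near}, we can shrink
$\mathcal N$ so that every regular step has $E_t\ge-c_2m(t)z_t$. Crediting the term $c\,y_{t^+}$ to step
$t$, we obtain
\begin{equation}\label{bad}
\sum_{t\text{ bad}}E_t\ge c_2\sum_{t\text{ bad}}m(t)z_t-O(1).
\end{equation}
We now arrange that
\begin{equation}\label{tau}
\tau\le\kappa(1-\delta)^2,\qquad 4\tau m^*\le c_2,
\end{equation}
by shrinking $\mathcal N$ if $\bar m=0$, and by choosing $\tau$ small if $\bar m>0$.

\medskip
\noindent\textbf{Part 2: good steps.}
Let $G_i$ be the number of good steps on path $i$. For $i\ne j$, let $I_{ij}$ be the number of pairs of
good steps $t$ on $i$ and $s$ on $j$ with $t<s<s^+<t^+$. Give each good step $t$ a rod of length
$(1-\delta)m(t)$, and move its left end from $a_t$ to $a_{t^+}-x$, a translation by $z_t-x$. The rod is
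no longer than $y_t$ or $y_{t^+}$, so there is no overlap before or after the move. By~\eqref{near},
Lemma~\ref{rods} and~\eqref{tau},
\begin{equation}\label{good}
\sum_{t\text{ good}}E_t\ge\sum_i\nu_iG_i+\kappa\sum_{t\text{ good}}m(t)(z_t-x)^2
\ge\sum_i\nu_iG_i+\tau\sum_{i\ne j}\omega_{ij}I_{ij}.
\end{equation}
Here and below, sums over $i\ne j$ are over ordered pairs.

\medskip
\noindent\textbf{Part 3: extra visits force overtaking.}
Fix $i\ne j$. All but $O(1)$ of the good steps $s$ on $j$ satisfy $t<s<t^+$ for some step $t\ge2$ on $i$.
Let $B_{ij}$ count those for which $t$ is bad. For a good $t$, every such $s$ except possibly the last
has $s^+<t^+$, and so is counted in $I_{ij}$. Thus $G_j\le G_i+I_{ij}+B_{ij}+O(1)$, and hence
\begin{equation}\label{count}
I_{ij}\ge\max(G_j-G_i,0)-B_{ij}-O(1).
\end{equation}
The steps between $t$ and $t^+$ have total duration at most $z_t$, and a good step on $j$ has duration
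at least $m_j/2$. Since $\omega_{ij}\le2m^*m_im_j$, it follows that
\begin{equation}\label{hidden}
\sum_{i\ne j}\omega_{ij}B_{ij}\le4m^*\sum_{t\text{ bad}}m(t)z_t.
\end{equation}
Combining \eqref{bad}--\eqref{hidden}, and writing $S_k=\{j:G_j\ge k\}$, we get
\[
\sum_{t=2}^NE_t+O(1)\ge\sum_i\nu_iG_i+\tau\sum_{i\ne j}\omega_{ij}\max(G_j-G_i,0)
=\sum_{k\ge1}\bigl[\nu(S_k)+\tau\,\omega(S_k)\bigr].
\]
A bracket vanishes if $S_k$ is empty or contains every path, and is nonnegative otherwise
by~\eqref{cut}.
\end{proof}

\section{Proposition 4: a set of paths can gain a round}
We next show that the constant $\kappa_0$ in Proposition~\ref{subset} is the true price of overtaking.
Terms written $O(m^*)$ have absolute implied constants, and are used only when $m^*$ is below an
absolute constant.

\begin{proposition}[gaining a round]\label{gain}
If $m^*$ is small enough, then for every nonempty proper set $S$ there is a pattern of total excess
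\[
\nu(S)+\bigl(\kappa_0+O(m^*)\bigr)\,\omega(S).
\]
\end{proposition}
\begin{proof}
Fix an order within $S$ and within $S^c$. Let $\pi_0$ list $S^c$ and then $S$. Move $S$ to the front by
exchanging an adjacent pair $i\notin S$, $j\in S$ at a time. This gives orders $\pi_0,\dots,\pi_r$, and
each such pair is exchanged exactly once. Consider the pattern with path sequence
\[
\pi_0\,\pi_0\ \pi_1\,\pi_1\ \cdots\ \pi_r\,\pi_r\ S,
\]
in which, to begin with, each step on a path $i$ has duration $m_i$. The paths in $S$ occur once more
than the others, so $\sum_t\nu_{P_t}=\nu(S)$ by~\eqref{nu}.

Where one period meets the next, the sequence $\pi_r\,S\,\pi_0$ reads $S\,S^c\,S\,S^c\,S$. So all spans
equal $x$, with two exceptions for each exchange: in the second copy of $\pi_k$, the adjacent steps on
$i$ and $j$ that are exchanged in $\pi_{k+1}$ have spans $x+m_j$ and $x-m_i$.

Now transfer duration $\gamma=m_im_j/x_0$ from that step on $j$ to that step on $i$. This delays the
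start of the step on $j$ by $\gamma$ and moves no other starting point. Writing a span as $x+d$ and a
duration as $m_{P_t}(1+\zeta)$, the exchange affects only the following steps:
\[
\begin{array}{lcc}
&d&\zeta\\[2pt]
\text{path $i$, second copy of $\pi_k$}&m_j&m_j/x_0\\
\text{path $j$, second copy of $\pi_k$}&-m_i-\gamma&-m_i/x_0\\
\text{path $j$, first copy of $\pi_k$}&\gamma&0
\end{array}
\]
Different exchanges affect different steps. Since $(x,1)$ is always a critical point of $\psi_{m,x}$,
Taylor's theorem with~\eqref{small} and~\eqref{Q} gives, for each of these steps,
\[
E_t-\nu_{P_t}=m_{P_t}\Bigl[(\zeta-d/x_0)^2+\kappa_0d^2+O(m^*)(d^2+\zeta^2)\Bigr].
\]
The three rows add up to $(\kappa_0+O(m^*))(m_im_j^2+m_jm_i^2)$. Summing over the exchanges completes
the proof.
\end{proof}

\section{Proposition 5: a very unlikely path should not wait its turn}
Proposition~\ref{gain} needs many paths. A different pattern works for any $w\ge3$.

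\begin{proposition}[one unlikely path]\label{rare}
Let $w\ge3$ and $p_1=\dots=p_{w-1}$. If $p_w$ is small enough, then $R(p)<\Rc(p)$.
\end{proposition}
\begin{proof}
Put $k=w-1\ge2$, and suppose the claim fails along a sequence with $p_w\to0$. By~\eqref{foc}
and~\eqref{small}, $m_1=\dots=m_k$ is bounded and $m_w\to0$. Along a subsequence, $(m_1,x)$ tends to a
balanced pair $(\bar m,\bar x)$ with $\bar x=k\bar m\ge x_0$. Let
\[
\bar z\defeq(k-1)\bar m,\qquad \eta\defeq\sqrt{(e^{\bar z}-1)/(e^{\bar x}-1)}.
\]
Visit paths $1,\dots,k$ cyclically with duration $m_1$, and insert a step on path $w$, of duration
$\eta m_w$, after every $k-1$ of these steps. One period has $k(k-1)$ steps on the likely paths. Each
has span $x+O(m_w)$, and hence excess $\nu_1+O(m_w^2)$, where $k\nu_1=-\nu_w$. The $k$ steps on path $w$
have spans tending to $\bar z$. Using $k\bar z=(k-1)\bar x$, the total excess is
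\[
m_w\bigl[k\psi_{0,\bar x}(\bar z,\eta)-(k-1)\psi_{0,\bar x}(\bar x,1)+o(1)\bigr]
=2km_w\bigl[\eta-\bar z/\bar x+o(1)\bigr].
\]
By~\eqref{excess} and Lemma~\ref{upper}, we reach a contradiction if $\eta<\bar z/\bar x$. The logarithmic
derivative of $(e^v-1)/v^2$ is $(q(v)-2)/v$, so this inequality is equivalent to
\begin{equation}\label{integral}
\int_{\bar z}^{\bar x}\frac{q(v)-2}{v}\,dv>0.
\end{equation}

From $1\ge q(\bar x)-q(\bar x/2)=\bar x/(2+2e^{-\bar x/2})$ we get $\bar x<3$. Therefore
$q'\le q'(3)<0.89$ on $[\bar z,\bar x]$. Also $q(\bar x)-2=q(\bar m)-1\ge\bar m/2$. Substituting
$v=\bar m(k-r)$, the integral in~\eqref{integral} is at least
\[
\bar m\int_0^1\frac{0.5-0.89\,r}{k-r}\,dr.
\]
Since $(k-r)/(2-r)$ is nondecreasing in $r$, the mean of $r$ under the weight $1/(k-r)$ is largest for
$k=2$. There it equals $2-1/\ln2<0.56$. As $0.89\cdot0.56<0.5$, the integral is positive.
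\end{proof}

\section{Main result}
Recall that $\Rc(p)$ is given by~\eqref{C}, so each equality below determines $R(p)$ exactly.

\begin{theorem}\leavevmode
\begin{itemize}
\item[(a)] For every $\varepsilon\in(0,1)$ there is $n_0$ such that, for all $w$ and $p$ with $n(p)\ge n_0$,
\[
\Delta(p)\le\lambda-\varepsilon\ \Longrightarrow\ R(p)=\Rc(p),\qquad\quad
\Delta(p)\ge\lambda+\varepsilon\ \Longrightarrow\ R(p)<\Rc(p).
\]
\item[(b)] There is an absolute constant $\Lambda_0>1$ such that, for all $w\ge2$, we have $R(p)=\Rc(p)$
whenever $\max_ip_i\le\Lambda_0\min_ip_i$. For each $w\ge3$, some $p$ has $R(p)<\Rc(p)$.
\item[(c)] Uniformly in $w$ and $p$, we have $R(p)\ge\bigl(1-O(n(p)^{-2})\bigr)\Rc(p)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By~\eqref{small}, taking $n_0$ large makes $m^*$ as small as we wish, and both $x$ and $U$ are
$x_0+O(m^*)$. The derivative of $(1-e^{-m})/m$ is $-1/2+O(m)$. From~\eqref{nu}, after cancelling the
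pairs inside $S$,
\[
\nu(S)=-\sum_{i\notin S,\ j\in S}\frac{m_im_j}U\Bigl(\frac{u_j}{m_j}-\frac{u_i}{m_i}\Bigr)
=-\frac1{2x_0}\sum_{i\notin S,\ j\in S}(m_i^2m_j-m_im_j^2)+O(m^*)\,\omega(S).
\]
By~\eqref{foc}, $m_i$ is proportional to $\sqrt{p_i}$ up to a factor $1+O(m^*)$. So the quotient of
$\sum m_i^2m_j$ by $\sum m_im_j^2$, both over $i\notin S$ and $j\in S$, is $(1+O(m^*))M(S^c)/M(S)$. These
two sums add up to $\omega(S)$. Define
\[
\Theta(\rho)\defeq\frac1{2x_0}\cdot\frac{\rho-1}{\rho+1}.
\]
This function is increasing, is Lipschitz in $\ln\rho$, and satisfies $\Theta(\lambda)=\kappa_0$. We have
shown that
\begin{equation}\label{nuS}
\nu(S)=-\Bigl[\Theta\Bigl(\frac{M(S^c)}{M(S)}\Bigr)+O(m^*)\Bigr]\omega(S).
\end{equation}

If $\Delta(p)\le\lambda-\varepsilon$, fix $\tau$ strictly between $\Theta(\lambda-\varepsilon)$ and $\kappa_0$. For
large $n_0$, \eqref{nuS} implies~\eqref{cut}, and all $(m_i,x)$ lie in the neighbourhood of $(0,x_0)$
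given by Proposition~\ref{subset}. Hence $R(p)=\Rc(p)$.

If $\Delta(p)\ge\lambda+\varepsilon$, apply Proposition~\ref{gain} to a set $S$ attaining the maximum
in~\eqref{Delta}. The total excess is at most $[\kappa_0-\Theta(\lambda+\varepsilon)+O(m^*)]\,\omega(S)$,
which is negative for large $n_0$. By~\eqref{excess} and Lemma~\ref{upper}, $R(p)<\Rc(p)$.

(b) Let $\Lambda=\max_ip_i/\min_ip_i$. Each $M(S)$ is a weighted mean of the $\sqrt{p_i}$ over $S$, so
\begin{equation}\label{odds}
\Delta(p)\le\sqrt\Lambda,\qquad n(p)\ge w/\sqrt\Lambda.
\end{equation}
Thus (a) covers $\Lambda\le4$ for all but finitely many $w$. Fix one of the remaining $w$, and suppose
that $R(p)<\Rc(p)$ along a sequence of $p$ tending to the uniform distribution. By the bounds preceding
Proposition~\ref{cyclic}, the minimisers stay in a compact subset of $(0,\infty)^w$. By~\eqref{foc},
along a subsequence all $(m_i,x)$ tend to one balanced pair with $\bar m>0$. Then each $\nu(S)$ tends
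to $0$, while $\omega(S)$ has a positive limit. So~\eqref{cut} eventually holds, and
Proposition~\ref{subset} gives a contradiction. The second assertion is Proposition~\ref{rare}.

(c) We may assume that $n(p)$ is large. Apply Proposition~\ref{onestep} at $(0,x_0)$, with fixed
$\kappa$ and $\delta$. By~\eqref{small} and~\eqref{centre}, $\nu_i=O(m^*)m_i$. We claim that each step $t$,
with $i=P_t$, satisfies
\[
E_t\ge\nu_iz_t/x-O\bigl((m^*)^2\bigr)m_iz_t.
\]
If~\eqref{far} applies, this holds because $cm_i\ge\nu_i/x$. If~\eqref{near} applies, then $z_t\ge1$ and,
with $d=z_t-x$,
\[
E_t-\nu_iz_t/x\ge\kappa m_id^2-\nu_id/x\ge-\nu_i^2/(4\kappa m_ix^2).
\]
Summing over $t$ and using $\sum_i\nu_i=0$ gives $\liminf_L\frac1L\sum_tE_t\ge-O((m^*)^2)$. Since
$K=Cx/U=O(C)$, the result follows from~\eqref{excess}, \eqref{small} and Lemma~\ref{lower}.
\end{proof}

The first inequality in~\eqref{odds} is an equality when $p$ takes only two values. So for fixed
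$\Lambda<\lambda^2$ and all large $w$, a cyclic algorithm is optimal for every $p$ whose entries are
within a factor $\Lambda$ of each other. For fixed $\Lambda>\lambda^2$ and all large $w$, it is optimal for
no $p$ that takes two values in the ratio $\Lambda:1$. For example, among many otherwise equal paths,
one path $46$ times as likely as the others leaves the cyclic assumption valid, and one path $47$
times as likely does not.

\section{Discussion}
The threshold comes from comparing two quantities of the same order. When path $j$ overtakes path
$i$, the change in the frequency of visits gains about $m_im_j(m_i-m_j)/(2x_0)$, and the disturbance
of the timetable costs about $\kappa_0m_im_j(m_i+m_j)$. An overtaking cannot be made fractionally. This
is why cyclic search stays exactly optimal well beyond the symmetric case. Part~(c) shows that with
many paths it remains nearly optimal past the threshold.

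Our constants $n_0$ and $\Lambda_0$ come from compactness, and we have not made them explicit. The
threshold for small $w$ appears to be lower. For $p$ proportional to $(25,25,1)$, the pattern
$1,3,2,3$ with durations $1.14,\,0.11,\,1.14,\,0.11$ gives a ratio of about $5.796$, while a numerical
minimisation in~\eqref{C} gives about $5.804$. We do not know the exact set of $p$ for which cyclic
search is optimal when $w=3$, nor whether some periodic order is always optimal.

\appendix

\section{Proof of Proposition 2}\label{section-calculus}
Write $\bar\psi$ for $\psi_{\bar m,\bar x}$. Note that $\bar x>\bar m$, since $q$ is increasing.

\medskip
\noindent\textbf{Part 1: $\bar\psi$ is positive except at $(\bar x,1)$, and $Q$ is positive definite.}

If $\bar m=0$, then $\bar x=x_0$, and $Q$ is positive definite by~\eqref{Q}. The minimum of $\bar\psi$ over
$\eta$ is attained at a single point and equals
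\[
2\sqrt{\frac{e^z-1}{e^{x_0}-1}}-\frac{2z}{x_0}.
\]
This is positive for $z\ne x_0$, because $(e^z-1)/z^2$ has logarithmic derivative $(q(z)-2)/z$ and so
has its unique minimum at $x_0$.

If $\bar m>0$, put $y=\bar m\eta$. For positive constants $\sigma$ and $\mu$,
\[
\bar m\bar\psi=\sigma\frac{e^z-1}{e^y-1}+y-\mu z.
\]
The second derivative in $y$ is positive. The minimum over $y$ occurs at $y=-\ln(1-v)$, where
$v\in(0,1)$ is determined by $\sigma(e^z-1)=v^2/(1-v)$; note that $dv/dz>0$. The minimum value and its
derivative in $z$ are
\[
\Gamma(z)=v-\ln(1-v)-\mu z,\qquad \Gamma'(z)=v+\frac\sigma v-\sigma-\mu.
\]
We have $\Gamma(z)\to0$ as $z\to0$. Also $\Gamma(\bar x)=\Gamma'(\bar x)=0$, since $(\bar x,1)$ is a critical
point of $\bar\psi$ with value $0$. By Rolle's theorem, $\Gamma'$ has another zero in $(0,\bar x)$. As a
function of $v$, $\Gamma'$ is strictly convex. So it has exactly these two zeros, both simple, and is
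negative between them and positive elsewhere. Therefore $\Gamma(z)>0$ for $z\ne\bar x$, and
$\Gamma''(\bar x)>0$. The number $\Gamma''(\bar x)$ is the Schur complement of the positive $yy$ entry in the
Hessian of $\bar m\bar\psi$, so $Q$ is positive definite.

\medskip
\noindent\textbf{Part 2: inequality~\eqref{near}.}

By the choice of $\kappa$, the form $Q(d,\zeta)-\kappa d^2$ is positive definite. By continuity of the
Hessian, $\psi_{m,x}(z,\eta)-\kappa(z-x)^2$ is convex on the box in~\eqref{near} when $\delta$ is small and
$(m,x)$ is close to $(\bar m,\bar x)$. The centre $(x,1)$ of the box is a critical point, and hence a
minimum.

\medskip
\noindent\textbf{Part 3: inequality~\eqref{far}.}

Write $\psi_{m,x}=F+\eta-az$, where $a=1/(q(m)(1-e^{-x}))$ and $F>0$. At $(\bar m,\bar x)$ we have
$am=(1-e^{-m})/(1-e^{-x})<1$. So we can fix $b>0$ and a neighbourhood of $(\bar m,\bar x)$ on which both
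$a/b$ and $bm$ are at most some constant $\theta<1$.

If $\eta\ge bz$, then $\psi_{m,x}\ge(1-\theta)\eta$, which gives~\eqref{far}. If $\eta\le bz$, then
$m\eta\le\theta z$. The function $e^{-v/2}(e^v-1)/v$ is increasing for $v\ge0$, so
\[
F\ge c'\,\frac z\eta\,e^{(z-m\eta)/2}\ge c'\,\frac z\eta\,e^{(1-\theta)z/2},
\]
with $c'>0$ uniform on a bounded neighbourhood. Hence there are $\eta_0,z_1>0$ such that $F\ge(a+1)z$
whenever $\eta\le\eta_0$ or $z\ge z_1$. In those cases $\psi_{m,x}\ge z+\eta$.

There remains the set $\eta_0\le\eta\le bz$, $z\le z_1$, which is a compact subset of $(0,\infty)^2$.
Remove from it the open box of radius $\delta/2$ about $(\bar x,1)$. By Part~1, $\bar\psi$ has a positive
minimum on what is left, and $\psi_{m,x}$ converges to $\bar\psi$ uniformly there as
$(m,x)\to(\bar m,\bar x)$. The removed box lies inside the box in~\eqref{near} once
$|x-\bar x|\le\delta/2$. This proves~\eqref{far}.\qed

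\section{Terminology and notation}\label{section-notation}
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
\textbf{Notation/term}&\textbf{Meaning}\\
\midrule
$p_i$&Probability that path $i$ contains the goal.\\
$R(p)$, $\Rc(p)$&Best competitive ratio over all algorithms, and over cyclic ones.\\
$n(p)$, $\Delta(p)$&Effective number of paths, and imbalance~\eqref{Delta}.\\
$q(v)$, $x_0$&$v/(1-e^{-v})$, and the solution of $q(x_0)=2$.\\
$\kappa_0$, $\lambda$&$(x_0-1)/x_0^2$, and $(3x_0-2)/(2-x_0)$.\\
$P_t$, $\ell_t$, $t^+$&Path and length of step $t$, and the following step on that path.\\
$T_t$, $W_t$&One-way length before step $t$, and $T_{t^+}-T_t$.\\
$y_t$, $z_t$&Duration and span: logarithmic time from $t$ to $t+1$, and from $t$ to $t^+$.\\
$L$, $N$, $J_L$&Horizon, last step starting before it, and cost up to it.\\
$C$, $m_i$, $x$, $m^*$&Best cyclic rate, its durations, their sum, and their maximum.\\
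$u_i$, $U$, $K$&$1-e^{-m_i}$, $\sum_iu_i$, and the multiplier in~\eqref{foc}.\\
$E_t$, $\nu_i$&Excess of step $t$, and of the best cyclic step on path $i$.\\
$\psi_{m,x}$&Excess divided by the cyclic duration $m$.\\
Balanced pair&$(\bar m,\bar x)$ with $q(\bar x)=1+q(\bar m)$.\\
$\nu(S)$, $\omega(S)$&$\sum_{j\in S}\nu_j$, and $\sum_{i\notin S,\,j\in S}m_im_j(m_i+m_j)$.\\
\bottomrule
\end{tabularx}

\begin{thebibliography}{13}
\bibitem{AW} M.\ H.\ Ammar and J.\ W.\ Wong, The design of teletext broadcast cycles,
\emph{Performance Evaluation} \textbf{5} (1985), 235--242.
\bibitem{A} S.\ Angelopoulos, Competitive search in the line and the star with predictions,
arXiv:2312.17539, 2023.
\bibitem{ALP} S.\ Angelopoulos, T.\ Lidbetter and K.\ Panagiotou, Search games with predictions,
arXiv preprint, 2024.
\bibitem{BCR} R.\ A.\ Baeza-Yates, J.\ C.\ Culberson and G.\ J.\ E.\ Rawlins, Searching in the plane,
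\emph{Information and Computation} \textbf{106} (1993), 234--252.
\bibitem{DS} J.\ Durbin and A.\ Stuart, Inversions and rank correlation coefficients,
\emph{Journal of the Royal Statistical Society, Series B} \textbf{13} (1951), 303--309.
\bibitem{Gal} S.\ Gal, \emph{Search Games}, Academic Press, 1980.
\bibitem{JS} P.\ Jaillet and M.\ Stafford, Online searching, \emph{Operations Research} \textbf{49}
(2001), 501--515.
\bibitem{KL} M.-Y.\ Kao and M.\ L.\ Littman, Algorithms for informed cows, AAAI Workshop Technical
Report WS-97-10, 1997.
\bibitem{KMSY} M.-Y.\ Kao, Y.\ Ma, M.\ Sipser and Y.\ Yin, Optimal constructions of hybrid algorithms,
\emph{Journal of Algorithms} \textbf{29} (1998), 142--164.
\bibitem{KRT} M.-Y.\ Kao, J.\ H.\ Reif and S.\ R.\ Tate, Searching in an unknown environment: an optimal
randomized algorithm for the cow-path problem, \emph{Information and Computation} \textbf{131} (1996),
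63--79.
\bibitem{Kella} O.\ Kella, Star search---a different show, \emph{Israel Journal of Mathematics}
\textbf{81} (1993), 145--159.
\bibitem{MY} Y.\ Ma and Y.\ L.\ Yin, On the cyclic assumption of the cow-path search algorithm,
arXiv:2610.10253, 2026.
\bibitem{Schuierer} S.\ Schuierer, A lower bound for randomized searching on $m$ rays, in:
\emph{Computer Science in Perspective}, Lecture Notes in Computer Science 2598, Springer, 2003,
264--277.
\end{thebibliography}
\end{document}
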